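# Reconstructing a higher-order contact network from infection counts alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SIS epidemic with pairwise and group transmission on an unknown network of $N$ individuals. Only the number of infected individuals is observed, in continuous time. Degrees, group sizes and rates are bounded, infecting groups are connected, components have at least $\log N$ vertices, and the edge rates are independent with bounded densities. The topology and the group rates are otherwise arbitrary.

We prove that one count trajectory of length $\exp(C\log^2N)$ determines, with high probability, the whole network up to relabelling, including the rate of every edge and every group. This requires each individual to be infected for an inverse-polynomial fraction of the time. The horizon is nearly optimal over this class: for a disconnected endemic network in the class, every estimator fails at horizon $\exp(c\log^2N/\log\log N)$.

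In contrast, polynomially many single-seed outbreaks suffice if every individual is the seed with inverse-polynomial probability. So does one polynomially long trajectory of the $Q$-process, if the network is connected, has logarithmic diameter and is uniformly subcritical.

## 1. Introduction

Epidemic models describe who can infect whom, whereas epidemic data often record only how many people are infected. The mismatch is especially large for higher-order contagion, where groups transmit as well as pairs [11]. Heterogeneous transmission can be mistaken for a nonlinear mechanism [23], and different group-size distributions can generate identical count processes [18].

Lalovic, Georgiou and Kiss [13] asked whether transmission mechanisms can be separated using one aggregate trajectory. They treated the complete hypergraph, where the count is a birth-death chain, and estimated one rate per interaction order under the $Q$-process. They noted that this reduction is unavailable on general networks. There the unknowns are the network itself and a separate rate for each edge and group.

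Rigorous network reconstruction usually relies on vertex-labelled data [1, 19]. Counts have been used to infer coarser features, such as the network class [4] or the presence of high-degree vertices [17]. Lalovic and Kiss [14] recently asked whether the law of the count determines the graph. For the SI process with equal edge rates, they showed that it does not.

This article gives a positive and quantitative answer for sparse SIS networks with heterogeneous edge rates. There are two obstacles. First, even when one individual is infected, the next holding time is a mixture of $N$ exponential distributions with nearly equal rates. Second, an endemic epidemic on $2^N$ configurations may never come close to a single infection during the observation period.

We make three contributions, under the assumptions of Section 2. We reconstruct the whole network from one trajectory of quasi-polynomial length. We prove a nearly matching worst-case lower bound. We also show that polynomially much data suffices at low prevalence.

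Several ingredients have precedents. Expressing holding-time laws as matrix products is classical for aggregated Markov chains [6, 12]. Our Hankel-matrix step is the spectral method of [7, 9], and random rates are used as in smoothed analysis [22]. The closest learning results concern overcomplete hidden Markov models [2, 10, 21]. In particular, Sharan, Kakade, Liang and Valiant [21] distinguish hidden states by showing that non-meeting walks of logarithmic length have different outputs, and Lemma A.1 builds on that idea. Their theorem needs well-conditioned transitions, little mass on short cycles and independently drawn emissions, which are not available here. The lower bound uses Hoeffding's decomposition [8] and a pigeonhole argument on low-order moments, as in [20].

Section 2 presents the model and summarises the results. Section 3 reduces reconstruction to a family of moments. Sections 4 and 5 obtain these moments from the $Q$-process and from an endemic trajectory. Section 6 states the theorems, Section 7 discusses them, and the appendices contain the proofs.

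## 2. Model and main results

### 2.1 Running example: simplicial SIS on a sparse complex

In the simplicial SIS model [11], infection passes along each edge of a simplicial complex. A triangle with two infected vertices also infects its third vertex at an additional rate, and larger simplices act in the same way. We allow all these rates to differ. The task is to find the edges, the transmitting simplices and their rates.

### 2.2 Network model

Let $G$ be a simple graph on $V=\{1,\dots,N\}$. A *channel* is a pair $(S,v)$ such that $S$ is connected in $G$, $1\le |S|\le K$, and $v\notin S$ has a neighbour in $S$. Its *order* is $|S|$. When all of $S$ is infected, the channel infects $v$ at rate $\beta_{S,v}$. We put $\beta_{S,v}=0$ for all other pairs. Edge rates are symmetric, $\beta_{\{u\},v}=\beta_{\{v\},u}=w_{uv}$. Each infected vertex recovers at rate $\mu$.

Write $\eta_t$ for the infected set, $X_t=|\eta_t|$ for the count, and $\tau_0$ for the extinction time. Define matrices indexed by subsets of $V$, with non-zero entries
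$$
U(A,A\cup\{v\})=\sum_{S\subset A}\beta_{S,v}\quad(v\notin A),\qquad D(A,A\setminus\{v\})=\mu\quad(v\in A).
$$
Let $\lambda(A)$ be the row sum of $U$, let $q(A)=\lambda(A)+\mu|A|$, and let $\Lambda=\operatorname{diag}(q)$. The generator is $\mathcal L=U+D-\Lambda$. We identify $v$ with $\{v\}$ and write $d_v=\lambda(v)=\sum_u w_{uv}$.

Fix an arbitrarily large constant $\kappa\ge2$.

**Assumption 2.1 (Sparsity).** The order $K$ and all degrees are at most $\kappa$. Each component of $G$ has at least $\log N$ vertices. The recovery rate and the edge rates lie in $[1/\kappa,\kappa]$, and all other rates lie in $[0,\kappa]$.

**Assumption 2.2 (Heterogeneous edge rates).** The graph, the recovery rate and the higher-order rates are deterministic. The edge rates are independent, with densities bounded by $\kappa$.

For instance, arbitrary baseline edge rates may be perturbed by uniform noise of a small fixed amplitude.

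Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences, and $N$ is sufficiently large. Each vertex belongs to boundedly many channels, so $q(A)\le C|A|$. Both assumptions remain true when $\kappa$ is increased.

### 2.3 Unmarked jumps and reconstruction

We observe the value of $X$ and its jump times. We never observe which vertex changes state or which channel is responsible. Estimators may depend on $N$, $K$ and $\kappa$.

An estimator *reconstructs the network to accuracy $\varepsilon$* if, after one relabelling of the vertices, it returns $G$ exactly and returns $\mu$ and every $\beta_{S,v}$ within $\varepsilon$. It *succeeds* if it does so with $\varepsilon=N^{-\kappa}$.

### 2.4 Main results

Under Assumptions 2.1 and 2.2, we prove the following.

1. One trajectory of length $\exp(C\log^2N)$ suffices if every vertex is infected often enough. On connected graphs of logarithmic diameter, survival ensures this with high probability (Theorem 6.1).
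2. A length of $\exp(c\log^2N/\log\log N)$ does not suffice in the worst case (Theorem 6.2).
3. Polynomially many suitably seeded outbreaks suffice. On connected graphs of logarithmic diameter, so do polynomially many visits of the $Q$-process to the count $1$ (Theorem 6.3).

Thus the worst-case horizon for one trajectory is $\exp((\log N)^{2+o(1)})$.

## 3. Holding-time moments and reconstruction

For $\gamma\in[-\mu,0]$, define matrices indexed by non-empty sets:
$$
y_A=\frac1{q(A)+\gamma},\qquad Y=\operatorname{diag}(y_A),\qquad P_+=YU,\qquad P_-=YD .
$$
We have $0<y_A\le\kappa$ for all $A$, and $y_A\ge c$ when $|A|\le K+1$.

A word in the letters $Y,P_+,P_-$ is *admissible* if the number of $P_+$ minus the number of $P_-$ lies in $[0,K]$ for every prefix and is zero for the whole word. We regard an admissible word as an $N\times N$ matrix by restricting it to singletons. It has the form
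$$
\omega=Y^{k_0}P_{\sigma_1}Y^{k_1}\cdots P_{\sigma_r}Y^{k_r}.
$$
For a count path with successive holding times $t_0,t_1,\dots$, put
$$
g_\omega=\mathbf 1\{\text{the first $r$ jumps have signs }\sigma_1,\dots,\sigma_r\}\prod_{i=0}^r\frac{t_i^{k_i}}{k_i!}.
$$
When $\gamma=0$, the killed jump chain has transition matrix $P_++P_-$. Given this chain, the holding times are independent exponentials with means $y_A$. Writing $|\omega|$ for the length of the word, we obtain
$$
\mathbb E_v g_\omega=(\omega\mathbf 1)(v),\qquad \mathbb E_v g_\omega^2\le(2\kappa)^{2|\omega|}.\tag{3.1}
$$

Since the seed is hidden, only averages of these moments over $v$ are accessible. The next result shows that such averages are enough, even with unknown weights.

**Proposition 3.1 (Reconstruction from short words).** Under Assumptions 2.1 and 2.2, there are a constant $C_*$ and an algorithm with the following property. With probability at least $1-1/N$ over the edge rates, for all $\gamma\in[-\mu,0]$ and all $a,b\in[N^{-\kappa},N^\kappa]^V$, the algorithm succeeds when given the numbers
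$$
a^\top\omega b,\qquad \omega\text{ admissible},\quad |\omega|\le C_*\log N,
$$
each within $N^{-C_*}$. It is not given $a$, $b$ or $\gamma$, and it runs in time polynomial in $N$.

The proof is in Appendix A.

## 4. Survival conditioning and the $Q$-process

Suppose that $G$ is connected. The restriction $Q^+$ of $\mathcal L$ to non-empty sets is then irreducible. Let $\gamma$ be its Perron eigenvalue and $h>0$ a corresponding right eigenvector. Killing occurs at rate at most $\mu$, so $\gamma\in[-\mu,0]$.

The $Q$-process, with law $\widetilde{\mathbb P}$, multiplies the rate of each transition $A\to A'$ by $h(A')/h(A)$. It describes the epidemic conditioned on survival into the distant future [5, 13]. Its exit rate from $A$ is $q(A)+\gamma$, and the ratios of $h$ telescope along a path. With this value of $\gamma$ in the letters,
$$
\widetilde{\mathbb E}_v g_\omega=\frac{(\omega h)(v)}{h(v)},\qquad \widetilde{\mathbb E}_v g_\omega^2\le(2\kappa)^{2|\omega|}.\tag{4.1}
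$$
Conditioning therefore affects only the quantities $a,b,\gamma$ that Proposition 3.1 allows to be unknown.

## 5. Moments from an endemic trajectory

We now express single-seed moments in terms of quantities that can be measured at any prevalence. A *raw word* is a word in $U,D,\Lambda$, acting on functions of all subsets of $V$.

Identify a set with its indicator vector $x$. Then
$$
Uf(x)=\sum_{(S,v)}\beta_{S,v}(1-x_v)f(x^{v\to1})\prod_{u\in S}x_u,\qquad Df(x)=\mu\sum_vx_vf(x^{v\to0}),
$$
where the superscript resets one coordinate. Each of $U,D,\Lambda$ raises the multilinear degree by at most $K+1$. Thus, for a non-empty raw word $\omega$, the function $f=\omega\mathbf 1$ has degree at most $d=(K+1)|\omega|$, and $f(\varnothing)=0$.

Take a set $A$ of size $n$, and delete each element independently with probability $z$. The expected value of $f$ on the remaining set is
$$
\sum_{i=0}^n z^i(1-z)^{n-i}\,\frac{(D^if)(A)}{\mu^i\,i!}.
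$$
This polynomial in $z$ has degree at most $d$. Its derivative at $z=1$ is $-\sum_{v\in A}f(v)$. Computing this derivative from the coefficients of $z^j$ for $j\le d$ gives
$$
\sum_{v\in A}(\omega\mathbf 1)(v)=\sum_{i=0}^dc_{d,i}(|A|)\,\mu^{-i}\,(D^i\omega\mathbf 1)(A),\tag{5.1}
$$
where
$$
c_{d,i}(n)=-\frac1{i!}\sum_{j=i}^dj(-1)^{j-i}\binom{n-i}{j-i}\quad(i\le n),
$$
and $c_{d,i}(n)=0$ for $i>n$. These coefficients depend on $A$ only through the observed count, and $|c_{d,i}(n)|\le(d+1)^2N^d$.

The remaining factors in (5.1) can be estimated from short bursts of jumps.

**Lemma 5.1.** Fix $C_0$. Under Assumption 2.1, each raw word with $|\omega|\le C_0\log N$ has an associated statistic $\phi_\omega$ of $(X_t)_{0\le t\le1}$, not depending on the network, such that for every $A$,
$$
|\phi_\omega|\le e^{C\log^2N},\qquad \bigl|\mathbb E_A\phi_\omega-(\omega\mathbf 1)(A)\bigr|\le e^{-\frac12\log^3N}.
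$$
Here $C$ may depend on $C_0$.

## 6. Asymptotic properties

For an integer $T$, let $\mathcal O_T$ be the event that every vertex is infected at no fewer than $N^{-\kappa}T$ of the times $0,1,\dots,T-1$.

**Theorem 6.1 (Reconstruction from one trajectory).** Suppose that Assumptions 2.1 and 2.2 hold. There is a constant $C$ such that each statement below holds with probability at least $1-1/N$ over the edge rates, for every initial law and every integer $T\ge\exp(C\log^2N)$.

(a) An estimator based on $(X_t)_{0\le t\le T}$ satisfies
$$
\mathbb P(\text{failure},\ \mathcal O_T)\le e^{-2\sqrt T}.
$$

(b) If $G$ is connected with diameter at most $\kappa\log N$, such an estimator exists with $\mathcal O_T$ replaced by $\{\tau_0>T\}$. In particular,
$$
\mathbb P(\text{failure}\mid\tau_0>T)\le e^{-\sqrt T}\qquad\text{whenever}\qquad\mathbb P(\tau_0>T)\ge e^{-\sqrt T}.
$$

No mixing or stationarity is assumed. The next theorem shows that the exponent $2$ in part (a) cannot be lowered.

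**Theorem 6.2 (Lower bound).** There are absolute constants $\kappa,\beta,c>0$ and, for every large $N$, a disconnected $4$-regular graph with the following property. Take $K=1$, $\mu=1$ and independent edge rates uniform on $[\beta,2\beta]$. Assumptions 2.1 and 2.2 then hold. Start with all vertices infected at time $-4$, and set
$$
T=\bigl\lfloor\exp(c\log^2N/\log\log N)\bigr\rfloor .
$$
Then $\mathbb P(\mathcal O_T)\to1$, but every estimator based on $(X_t)_{0\le t\le T}$ reconstructs the network to accuracy $1$ with probability tending to zero. Probabilities are averaged over the edge rates, and the estimator may know the graph.

The third theorem concerns data collected at low prevalence. A *visit* is a maximal time interval on which $X_t=1$.

**Theorem 6.3 (Polynomial reconstruction).** Suppose that Assumptions 2.1 and 2.2 hold. There is a constant $C$ such that, in each setting below, with probability at least $1-1/N$ over the edge rates, an estimator succeeds with probability at least $1-1/N$.

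(a) We observe the counts of $N^C$ independent outbreaks, each for at most $C\log N$ jumps. Each starts from one unobserved seed, drawn from an unknown law that gives every vertex mass at least $N^{-\kappa}$.

(b) The graph is connected with diameter at most $\kappa\log N$. We observe the count of one $Q$-process trajectory, from any initial state, until it has completed $N^C$ visits.

(c) The graph is as in (b), and $\lambda(A)\le(1-1/\kappa)\mu|A|$ for all $A$. We observe the count of one $Q$-process trajectory, from any initial state, on $[0,N^C]$.

Part (a) applies to the network in Theorem 6.2. For that network, the first few jumps of polynomially many outbreaks reveal all the rates, while no endemic trajectory of polynomial length does.

**Remark 6.4.** Assumption 2.2 cannot simply be removed from Theorem 6.3(a). Compare one cycle of even length $N$ with two cycles of length $N/2$, with every edge rate equal to $\mu/4$. Their outbreaks can be coupled until $N/2-2$ infections have occurred. By comparison with a subcritical branching process, this has probability at most $e^{-cN}$.

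## 7. Discussion

For the networks considered here, the count determines each individual transmission channel up to a common relabelling. This extends the event-space deconvolution of [13] from one rate per order to the full contact structure. The lower bound shows what can obstruct it in practice: simultaneous activity elsewhere in the population conceals all but the low-order moments of a subpopulation.

The exponents in our upper bounds are large, so the results describe the information in the data and are not a practical procedure. They require exact jump times and a common recovery rate. The lower bound is a worst-case statement, and we have not proved it for connected graphs. A factor $\log\log N$ remains between the two bounds on $\log T$.

## Appendix A. Proof of Proposition 3.1

### A.1 Separation of the rates

Put $m=\lfloor\log N\rfloor$. For each vertex $v$, fix a walk $v_0,\dots,v_m=v$ that visits no vertex more than $\kappa+1$ times. Reversing the first $m$ steps of a depth-first tour of a spanning tree of its component gives such a walk. Write $\mathcal N[u]$ for the set consisting of $u$ and its neighbours. A *lazy walk* is a sequence with $u_i\in\mathcal N[u_{i-1}]$.

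**Lemma A.1.** There is a constant $C_1$, and for every $p>0$ there is $\vartheta=\vartheta(\kappa,p)$, such that the following hold with probability at least $1-1/N$.

(i) For distinct non-empty sets $A,A'$ of size at most $K+1$, we have $|\lambda(A)-\lambda(A')|\ge N^{-C_1}$.

(ii) For every $v$,
$$
\prod_{i=1}^m\ \prod_{x\in\mathcal N[v_{i-1}]\setminus\{v_i\}}|d_x-d_{v_i}|^{-1}\le N^{C_1}.
$$

(iii) For every $v$, summing over lazy walks with $u_i\ne v_i$ for all $0\le i\le m$,
$$
\sum_{(u_i)}\ \prod_{i=1}^m e^{-\vartheta(d_{u_i}-d_{v_i})^2}\le N^{-p}.
$$

*Proof.* (i) The random part of $\lambda(A)$ is the sum of the rates of the edges leaving $A$. The set $A\triangle A'$ is too small to be a union of components, so some edge leaves exactly one of $A,A'$. Conditioning on the other edges gives
$$
\mathbb P\bigl(|\lambda(A)-\lambda(A')|\le t\bigr)\le2\kappa t.\tag{A.1}
$$
Take a union bound over at most $N^{2K+2}$ pairs.

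(ii) There are at most $\kappa m$ factors. By (A.1), the square root of each has expectation at most $C$. Each factor involves at most $2\kappa$ edges. Each edge occurs in boundedly many factors, since the walk visits each vertex boundedly often. We can therefore split the factors into $\chi\le C$ classes, with disjoint edge sets within each class.

By Hölder's inequality and independence within classes, the product raised to the power $1/(2\chi)$ has expectation at most $C^m$. Apply Markov's inequality and a union bound over $v$.

(iii) Fix a lazy walk in the sum. Two adjacent vertices cannot both have degree one, so at least $\lfloor m/2\rfloor$ indices $i\ge1$ have $\deg v_i\ge2$. For each, choose an edge $f_i$ at $v_i$ that does not contain $u_i$. Its rate has coefficient $-1$ in $d_{u_i}-d_{v_i}$.

Each such difference involves at most $2\kappa$ edges, and each edge equals $f_j$ for at most $2(\kappa+1)$ indices. Join $i$ and $j$ when $f_j$ occurs in the $i$th difference, or conversely. The resulting graph has bounded average degree, so it has an independent set $I$ of size at least $cm$.

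Given all edge rates except $(w_{f_i})_{i\in I}$, the differences indexed by $I$ are independent with densities at most $\kappa$. For large $\vartheta$, the product therefore has expectation at most $(\kappa\sqrt{\pi/\vartheta})^{cm}$. There are at most $N(\kappa+1)^m$ lazy walks. Choose $\vartheta$ large, and apply Markov's inequality and a union bound over $v$. ∎

### A.2 Isolating a vertex

Let $B=P_+P_-$, and write $y_{uv}=y_{\{u,v\}}$. Then
$$
B(u,v)=y_u\,\mu w_{uv}\,y_{uv}\quad(u\sim v),\qquad B(u,u)=\sum_{v\sim u}B(u,v).\tag{A.2}
$$
These entries lie in $[c,C]$, and all other entries vanish. Also, $|y_u-y_v|=y_uy_v|d_u-d_v|$ is comparable to $|d_u-d_v|$. In this appendix, $\|\cdot\|$ is the Euclidean or operator norm.

**Lemma A.2.** For a sufficiently large constant $p$, the following holds on the event of Lemma A.1. For every $\gamma\in[-\mu,0]$ and every $v$, there is a non-commutative polynomial $\Pi_v$, of degree at most $C\log N$ and with absolute coefficient sum at most $N^C$, such that
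$$
\|\Pi_v(Y,B)-e_ve_v^\top\|\le N^{-2\kappa-2}.
$$

*Proof.* The matrix $\bar B=Y^{-1/2}BY^{1/2}$ is symmetric. Conjugation by $Y^{1/2}$ fixes $Y$ and $e_ve_v^\top$, and changes norms by a bounded factor. We may therefore work with $\bar B$. Define
$$
\psi_i(y)=\Bigl(1-\frac{(y-y_{v_i})^2}{\kappa^2}\Bigr)^k\prod_{x\in\mathcal N[v_{i-1}]\setminus\{v_i\}}\frac{y-y_x}{y_{v_i}-y_x}.
$$
Choose the constant $k$ so that the first factor, at $y=y_u$, is at most $e^{-\vartheta(d_u-d_{v_i})^2}$. Put
$$
F=F_m\cdots F_1,\qquad F_i=\frac{\psi_i(Y)\bar B}{\bar B(v_i,v_{i-1})}.
$$
Then $F_ie_{v_{i-1}}=e_{v_i}$, so $Fe_{v_0}=e_v$.

Expand the entries of $F$ as sums over lazy walks. A contributing walk that agrees with $(v_i)$ at one time agrees with it from then on. Hence only the walks in Lemma A.1(iii) contribute outside row $v$. It follows that
$$
F=e_vr^\top+E,\qquad\|r\|\ge1,\qquad\|E\|\le C^mN^{C_1-p},
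$$
where this $C$ does not depend on $k$ or $p$.

For large $p$, the matrix $FF^\top/\|r\|^2$ is within $3\|E\|$ of $e_ve_v^\top$, which gives the required accuracy. Since $Y$ and $\bar B$ are symmetric, $F^\top$ is also a polynomial in them. The degree is $O(m)$, and Lemma A.1(ii) bounds the coefficient sum. ∎

### A.3 The algorithm

Work on the event above, and suppose the input errors are at most $\varepsilon$. We call a quantity *known* if it can be computed within $N^C\varepsilon$, provided $\varepsilon$ is a sufficiently small inverse power of $N$.

**Step 1: a common basis.** Let $\mathcal W$ be the set of words in $Y,B$ up to the degree in Lemma A.2, so that $|\mathcal W|\le N^C$. Let $L$ have rows $a^\top\omega$, and let $R$ have columns $\omega b$, for $\omega\in\mathcal W$. Both have norm at most $N^C$.

The matrix with columns $\Pi_v(Y,B)b$ is within $N^{-\kappa-1}$ of $\operatorname{diag}(b)$. It equals $R$ times a matrix of norm at most $N^C$. Thus the $N$th singular value satisfies $\sigma_N(R)\ge N^{-C}$. The rows $a^\top\Pi_v(Y,B)$ give the same bound for $L$.

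For an admissible word $M$ of bounded length, the entries of $\mathcal H(M)=LMR$ are among the inputs. Let $\widehat{\mathcal H}(M)$ be the supplied approximation. Let $Z,Z'$ contain the $N$ leading left and right singular vectors of $\widehat{\mathcal H}(I)$. Weyl's inequality gives
$$
\sigma_N(Z^\top LRZ')\ge\sigma_N(LR)-2\|\widehat{\mathcal H}(I)-\mathcal H(I)\|\ge N^{-C}.
$$
Hence $\Sigma=Z^\top L$ and its inverse have norms at most $N^C$, and
$$
\bigl(Z^\top\widehat{\mathcal H}(M)Z'\bigr)\bigl(Z^\top\widehat{\mathcal H}(I)Z'\bigr)^{-1}=\Sigma M\Sigma^{-1}+O(N^C\varepsilon).
$$

Take $M=Y$. Its eigenvalues $y_v$ are $N^{-C}$-separated by Lemma A.1(i). The resolvent formula for spectral projections then shows that $y_v$ and $\Sigma e_ve_v^\top\Sigma^{-1}$ are known, up to one labelling of the vertices. Traces are invariant under similarity, so we know
$$
\operatorname{tr}(e_ue_u^\top Me_ve_v^\top M')=M(u,v)M'(v,u)\tag{A.3}
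$$
for all admissible words $M,M'$ of bounded length.

**Step 2: the edges.** For $u\ne v$, the product $B(u,v)B(v,u)$ is at least $c$ on edges and is zero otherwise. This determines $G$ exactly. On an edge,
$$
B(u,v)B(v,u)=y_uy_v(\mu w_{uv}y_{uv})^2,\qquad (P_+YP_-)(u,v)=y_{uv}B(u,v).
$$
Thus (A.3) gives $y_{uv}$ and $\mu w_{uv}$, and hence $\mu d_v$. For any $u\neq v$,
$$
\mu=\frac{\mu d_u-\mu d_v}{1/y_u-1/y_v},\qquad\gamma=\frac1{y_v}-d_v-\mu .
$$
We now know $\mu$, $\gamma$, the edge rates and $B$.

If $\operatorname{dist}(u,v)\le K$, then $B^K(v,u)\ge c$. Taking $M'=B^K$ in (A.3) therefore gives the individual entry $M(u,v)$.

**Step 3: the groups.** We use induction on $i=1,\dots,K$. Before stage $i$, suppose that we know:

- all rates of order less than $i$, and $y_A$ for $1\le|A|\le i$;
- for each connected $S$ of size $i$, a vertex $u\in S$ and a linear combination $R_S$ of words of bounded length such that $e_u^\top R_S=e_S^\top$.

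The words in $R_S$ use only $Y$ and $i-1$ copies of $P_+$, and their coefficients are at most $N^C$ in absolute value. For $i=1$, take $R_S=I$.

Let $v\notin S$ be adjacent to $S$, and put $S'=S\cup\{v\}$. For $k=0,1$,
$$
(R_SP_+Y^kP_-^{\,i})(u,v)=y_S\,U(S,S')\,y_{S'}^{\,k+1}\,(DP_-^{\,i-1})(S',v).
$$
Indeed, a sequence of recoveries can end at $\{v\}$ only if the preceding infection was that of $v$. The left side is known by Step 2. The last factor is at least $c$ and involves only $\mu$ and values $y_A$ with $|A|\le i$. Also $U(S,S')\ge1/\kappa$. The two equations therefore give $y_{S'}$, $U(S,S')$ and
$$
\beta_{S,v}=U(S,S')-\sum_{S''\subsetneq S}\beta_{S'',v}.
$$

Every connected set of size $i+1$ arises as such an $S'$. For a disconnected set of size $i+1$, the exit rate involves only channels of order at most $i$, so it is known too.

Finally, let $\psi$ be the Lagrange polynomial equal to $1$ at $y_{S'}$ and to $0$ at $y_{S\cup\{v'\}}$ for the other vertices $v'\notin S$ adjacent to $S$. It has bounded degree, and its coefficients are at most $N^C$ by Lemma A.1(i). Setting
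$$
R_{S'}=\frac{R_SP_+\psi(Y)}{y_S\,U(S,S')}
$$
completes the induction.

Steps 2 and 3 use boundedly many rounds of operations. Every divisor and every argument of a square root has absolute value at least $N^{-C}$. The final error is therefore at most $N^C\varepsilon$. Taking $C_*$ large proves Proposition 3.1. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Lemma 5.1

Put $p=\lceil\log^2N\rceil$ and $s=N^{-2}$. Let $L_l$ be the Legendre polynomials shifted to $[0,1]$, so that $|L_l|\le1$ there. For $k\le C_0\log N$, the polynomial
$$
\rho_k=\sum_{l=0}^p(2l+1)L_l^{(k)}(0)L_l
$$
satisfies $\int_0^1\rho_kf=f^{(k)}(0)$ for every polynomial $f$ of degree at most $p$. Markov's inequality for derivatives of polynomials gives $|\rho_k|\le(p+1)^2(2p^2)^k\le N^{k+1}$ on $[0,1]$.

Set $\varphi_k(t)=(-1)^ks^{-k-1}\rho_k(t/s)\mathbf 1\{0\le t\le s\}$. Then $|\varphi_k|\le N^{3k+3}$. By Taylor's theorem, for $0\le x\le CN$,
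$$
\Bigl|\int_0^\infty\varphi_k(t)e^{-tx}\,dt-x^k\Bigr|\le N^{3k+1}(C/N)^{p+1}.\tag{B.1}
$$

For $\omega=\Lambda^{k_0}J_1\Lambda^{k_1}\cdots J_r\Lambda^{k_r}$ with $J_i\in\{U,D\}$, define
$$
\phi_\omega=\mathbf 1\{\text{the first $r$ jumps have types }J_1,\dots,J_r\}\prod_{i=0}^{r-1}\varphi_{k_i}(t_i)\int_0^{t_r}\varphi_{k_r}(t)\,dt .
$$
This statistic is determined by time $(r+1)s\le1$ and satisfies the stated bound.

Its expectation is $(\omega\mathbf 1)(A)$ with each $\Lambda^{k_i}$ replaced by $\int\varphi_{k_i}(t)e^{-t\Lambda}dt$. All three letters have absolute row sums at most $CN$. Replacing the factors one at a time and using (B.1) bounds the bias by $e^{C\log^2N}(C/N)^p\le e^{-\frac12\log^3N}$. ∎

### B.2 Proof of Theorem 6.1

(a) Put $a_v=T^{-1}\sum_{t=0}^{T-1}\mathbf 1\{v\in\eta_t\}$. On $\mathcal O_T$, these numbers lie in $[N^{-\kappa},1]$. We apply Proposition 3.1 with this $a$, with $b=\mathbf 1$ and with $\gamma=0$. The proposition holds for all $a$ simultaneously, so $a$ may be random.

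We first reduce to raw words. Choose a constant $\bar q\ge1$ that bounds $q$ on sets of size at most $K+1$. On the non-empty sets of this size,
$$
Y=\bar q^{-1}\sum_{j\ge0}(I-\Lambda/\bar q)^j,\qquad 0\le I-\Lambda/\bar q\le\varrho:=1-\frac1{\kappa\bar q}.
$$
An admissible word $\omega$ of length $l$ contains $l$ factors $Y$, counting those inside $P_\pm$. Expand them all, and keep the terms whose indices sum to at most $n$. The resulting error in $a^\top\omega\mathbf 1$ is at most
$$
NC^l\varrho^{n/2}(1-\sqrt\varrho)^{-l}.
$$
For $l\le C_*\log N$, this is below $N^{-C_*}/2$ with $n=O(\log N)$. The retained terms form a known combination of raw words, with absolute coefficient sum at most $\binom{n+l}{l}2^n\le N^C$.

It therefore suffices to estimate $\sum_va_v(\omega\mathbf 1)(v)$ within $e^{-\log^2N}$ for all raw words of length at most $C_0\log N$, for a suitable constant $C_0$. For the empty word, this quantity is the observed average count.

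Let $\phi^{(t)}_\omega$ denote the statistic of Lemma 5.1 computed on $[t,t+1]$. For non-empty $\omega$ and $i\le d=(K+1)|\omega|$, form
$$
\frac1T\sum_{t=0}^{T-1}c_{d,i}(X_t)\,\phi^{(t)}_{D^i\omega}.\tag{B.2}
$$
The summands are bounded by $e^{C\log^2N}$. After centring given the past at time $t$, they are martingale differences. By Azuma's inequality and Lemma 5.1, every average (B.2) is within $T^{-1/5}+e^{-\frac13\log^3N}$ of
$$
\frac1T\sum_{t=0}^{T-1}c_{d,i}(X_t)\,(D^i\omega\mathbf 1)(\eta_t),
$$
except with probability $N^C\exp(-T^{3/5}e^{-C\log^2N})$.

The same bound compares the average of $\phi_D^{(t)}$ with the average of $(D\mathbf 1)(\eta_t)=\mu X_t$. Divide by the average count, which is at least $N^{-\kappa}$ on $\mathcal O_T$, and project onto $[1/\kappa,\kappa]$. This gives an estimate $\hat\mu$.

Multiply (B.2) by $\hat\mu^{-i}$ and sum over $i$. By (5.1), the result estimates $\sum_va_v(\omega\mathbf 1)(v)$ with error at most
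$$
e^{C\log^2N}\bigl(T^{-1/5}+e^{-\frac13\log^3N}\bigr).
$$
If the constant in the theorem is large, this error is below $e^{-\log^2N}$ and the exceptional probability is below $\frac12e^{-2\sqrt T}$. This proves (a).

(b) In one unit of time, an infection stays at its vertex, or reaches a prescribed neighbour, with probability at least $c$. Suppose that $v$ lies in a component of diameter at most an integer $d\ge1$. Whenever that component contains an infection, $v$ is infected $d$ time units later with probability at least $c^d$. For $T\ge4d$, Azuma's inequality at the times $d,2d,\dots$ gives
$$
\mathbb P\Bigl(\text{the component is still infected at }T,\ a_v<\frac{c^d}{4d}\Bigr)\le\exp\Bigl(-\frac{c^{2d}T}{16d}\Bigr).\tag{B.3}
$$
Take $d=\lceil\kappa\log N\rceil$ and a union bound over $v$. The probability that $\tau_0>T$ and $\min_va_v<N^{-C}$ is then at most $\frac12e^{-2\sqrt T}$. Now apply the proof of (a) with a larger $\kappa$. ∎

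### B.3 Proof of Theorem 6.3

(a) Average $g_\omega$ over the outbreaks. There are polynomially many relevant words, and (3.1) bounds each variance by a power of $N$. Chebyshev's inequality and a union bound provide the input to Proposition 3.1, with $a$ the seed law, $b=\mathbf 1$ and $\gamma=0$.

(b) Every possible transition $A\to A'$ between non-empty sets has rate at least $1/\kappa$. The eigenvector equation gives
$$
h(A')\le\kappa q(A)h(A)\le C|A|\,h(A).\tag{B.4}
$$
Moving an infection along a shortest path shows that the values of $h$ on singletons are within a factor $N^C$ of each other. Normalise their maximum to be $1$.

Let $n_v$ be the number of the first $n$ visits at which the infected vertex is $v$, and put $d=\lceil\kappa\log N\rceil$. From a visit at $u$, the $d$th subsequent visit is at $v$ with probability at least $B^d(u,v)h(v)/h(u)\ge N^{-C}$. If $n$ is a large power of $N$, comparison with a binomial variable gives $n_v/n\ge N^{-C}$ for all $v$, except with probability $N^{-2}$.

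Average $g_\omega$ over the paths that start at these $n$ visits. By (4.1), the average of the conditional means is $a^\top\omega b$, where
$$
a_v=\frac{n_v}{n\,h(v)},\qquad b_v=h(v).
$$
Centred terms whose visit indices differ by more than $|\omega|$ are uncorrelated. The mean squared error is thus at most $(2|\omega|+1)(2\kappa)^{2|\omega|}/n$. Apply Chebyshev's inequality and Proposition 3.1 with a larger $\kappa$. Only $n+O(\log N)$ visits are used.

(c) It suffices to show that visits are frequent enough. Put $z=(1-1/\kappa)^{-1/2}$ and $f(A)=z^{|A|}$. Then
$$
Q^+f(A)\le(z-1)\bigl(\lambda(A)-\mu|A|/z\bigr)f(A)\le-c|A|f(A).
$$
The generator of the $Q$-process maps $f/h$ to $(Q^+f-\gamma f)/h$. This is at most $-f/h$ when $|A|$ exceeds a constant $k_0$.

Any non-empty set can reach any other in at most $2N$ jumps. By (B.4), the ratio of the extreme values of $f/h$ is at most $z^N(CN)^{2N}$. The probability of avoiding $\{|A|\le k_0\}$ for time $N^2$ is therefore at most $z^N(CN)^{2N}e^{-N^2}\le1/2$.

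Now let $|A|\le k_0$ and $v\in A$. By moving an infection to each vertex of $A$ in turn, we can reach $A$ from $v$ in $O(\log N)$ jumps through sets of bounded size. Hence $h(A)\le N^Ch(v)$.

From $A$, a new visit can be reached by recovering all vertices but $v$. If $A=\{v\}$, we use one infection followed by the recovery of the new vertex. This happens within one unit of time with probability at least $c\,h(v)/h(A)\ge N^{-C}$.

Thus each interval of length $N^2+1$ contains a new visit with conditional probability at least $N^{-C}$. Comparison with a binomial variable reduces (c) to (b). ∎

## Appendix C. Proof of the lower bound

We single out a small part of the network and show that the rest acts as noise. After this noise is added, the possible laws fall into too few approximate equivalence classes to determine the rates. Here $\|\cdot\|$ is the total variation norm of a signed measure. All $o(1)$ terms are uniform in the edge rates.

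### C.1 The network

There is $c_0>0$ such that, for every large $n$, some $4$-regular graph on $n$ vertices has at least $c_0|A|$ edges leaving every set $A$ with $|A|\le n/2$ [3]. Such a graph has diameter $O(\log n)$.

Put $s=\lceil\log^2N\rceil$. Let $G$ be a disjoint union of such graphs with sizes in $[s,2s]$, and let $\beta=\max(8,6/c_0)$. Note that $N^CT^Ce^{-c's}\to0$ for all fixed $C,c'>0$.

On one component, let $f(A)=2^{-|A|}\mathbf 1\{A\ne\varnothing\}$. If $A$ contains at most half the vertices, then $\lambda(A)\ge6|A|$, so $\mathcal Lf\le-2f$. For all $A$,
$$
\mathcal Lf\le-2f+2\epsilon_N,\qquad\epsilon_N=(s+1)2^{-s/2}.
$$
The extinction time of the component has density $\mathbb P(|\eta_t|=1)\le2\mathbb Ef(\eta_t)$. Therefore, for non-empty $A$,
$$
\mathbb P_A(t<\tau_0\le t')\le2^{-|A|}e^{-2t}+2t'\epsilon_N.\tag{C.1}
$$
In particular, all components survive to time $T$ with probability $1-o(1)$. Applying (B.3) with $d=O(\log s)$ gives $\mathbb P(\mathcal O_T)\to1$.

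We use the graphical construction of the contact process, with Poisson infection and recovery marks [15]. It is monotone in the initial state. By self-duality, a process started fully infected has $v$ infected after time $t$ with probability $\mathbb P_v(\tau_0>t)$.

Set
$$
H=\lfloor N^{1/8}\rfloor,\qquad M=\lfloor N^{1/2}\rfloor,\qquad J=s^2,\qquad R=HJ.
$$
Call $H$ of the components *hidden*, and let $\theta$ be their edge rates. Fix the rates of all other components. A *slot* is an interval $[k,k+1)$ with integer $k$, and *epoch* $i\ge0$ is $[is,(i+1)s)$. We use the fewest epochs that cover slots $0,\dots,T$.

Modify the hidden process in two ways.

1. If a component has more than $J$ marks in a slot, delete its marks in that slot.
2. During epoch $i$, use the process started fully infected at time $\max\{(i-1)s,-4\}$.

The first change has no effect with probability $1-o(1)$, by a Poisson tail bound. For the second, monotonicity, duality and (C.1) bound the probability of a discrepancy at a given vertex at the start of an epoch by $e^{-2s}+CT\epsilon_N$. Agreement at that time persists through the epoch. So the modified and original processes coincide with probability $1-o(1)$.

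In the modified process, epoch $i$ depends only on the marks in $[(i-1)s,(i+1)s)$. The epochs with $i\ge1$ form a stationary sequence.

Let $Z_k$ be its count at time $k$, and let $n_k^+$ and $n_k^-$ be its numbers of infections and recoveries in slot $k$. All three are at most $R$. Its jump times belong to a Poisson process of rate at most $R$. Their factorial moment densities of order $r$ are therefore at most $R^r$.

### C.2 Reduction to noisy records

The *record* of slot $k$ is
$$
O_k=\bigl(O_k^+,\ O_k^-,\ n_k^-+\xi_k,\ Z_k+\xi_k'\bigr).
$$
Here $\xi_k$ and $\xi'_k$ are $\operatorname{Bin}(M,\frac12)$ variables. The list $O_k^+$ consists of the hidden infection times and $M-n_k^+$ uniform points of the slot, in random order. The list $O_k^-$ is formed in the same way from the recoveries. All the added randomness is independent.

**Lemma C.1.** There is a randomised map, not depending on $\theta$, that turns the records into a path whose law is within $o(1)$ of the law of $(X_t)_{0\le t\le T}$.

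*Proof.* A *pulse of type $k$* is a step function that starts at zero and has the following steps, placed independently and uniformly in their slots:

- three down-steps in slot $k-2$ and two up-steps in slot $k+1$;
- one up-step and one down-step in slot $k$;
- with probability $\frac12$, a further up-step and down-step in slot $k$;
- one up-step in slot $k-1$ or slot $k$, with equal probabilities.

A pulse takes values in $[-5,0]$ and vanishes outside $I_k=[k-2,k+2]$. We first extract $M$ pulses of each type $0,\dots,T$ from the non-hidden components.

Choose one vertex in each such component, and divide these vertices into four nearly equal groups. A vertex of group $k\bmod4$ is *available for $k$* if it is infected at both ends of $I_k$ and all its neighbours are infected throughout $I_k$.

By duality and (C.1), the vertex is infected at time $k-3$ with probability at least $1/3$. With conditional probability at least $c$, it then infects its neighbours by time $k-2$ and none of these five vertices has a recovery mark in $[k-3,k+2]$. Components are independent, so with probability $1-o(1)$ every $k$ has at least $cN/s$ available vertices.

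Condition on everything except the paths of the available vertices inside their intervals. An infected neighbour's jump rate does not depend on such a path. The path density therefore factorises, and these paths are independent two-state Markov bridges with rates in $[1,8\beta]$.

Divide the vertices available for $k$ into sets of five. Every pulse can be realised as the count of such a set minus five, with density at least $c$ in its at most ten jump times. The pulse law has bounded density. Hence the law of this centred count is a mixture that gives weight $c$ to the pulse law.

With probability $1-o(1)$, at least $M$ sets select the pulse law for every $k$. We can draw the first $M$ pulses of each type in advance. Up to an error $o(1)$ in law, the non-hidden count is therefore the sum of these independent pulses and an independent process that does not depend on $\theta$.

The steps in the first item of the list are independent of all other steps, so absorb them into that process. Let $\xi_k$ count the type-$k$ pulses with the optional pair. Let $\xi_k'$ count those whose last-listed step lies in slot $k-1$.

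Consider the sum of the hidden count and the remaining steps, on the event that the modification had no effect. Its value at time $0$ is $Z_0+\xi_0'$. In slot $k<T$, its down-steps consist of $O_k^-$ and $n_k^-+\xi_k$ further uniform points. Its up-steps consist of $O_k^+$ and
$$
n_k^++\xi_k+M-\xi_k'+\xi_{k+1}'=(n_k^-+\xi_k)+M+(Z_{k+1}+\xi'_{k+1})-(Z_k+\xi'_k)
$$
further uniform points. All these numbers are functions of the records, so the path can be simulated from them. ∎

### C.3 Expansion of the law of the records

Given the hidden process, the four coordinates of all records are independent. We expand each of their conditional laws by degree.

For a numerical coordinate, let $\nabla=\delta_1-\delta_0$. Then
$$
\delta_n*\operatorname{Bin}(M,\tfrac12)=\sum_{r\ge0}\binom nr\,\nabla^{*r}*\operatorname{Bin}(M,\tfrac12).\tag{C.2}
$$
By unimodality, $\|\nabla*\operatorname{Bin}(l,\frac12)\|$ is twice the largest binomial probability, which is at most $2/\sqrt{l+1}$. Splitting off $r$ binomial factors with $l=\lfloor M/r\rfloor$ gives, for $r\ge1$ and $n\le R$,
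$$
\|\nabla^{*r}*\operatorname{Bin}(M,\tfrac12)\|\le\bigl(2\sqrt{r/M}\bigr)^r,\qquad\binom nr\le(eR/r)^r.\tag{C.3}
$$

For a list containing the hidden points $x_1,\dots,x_n$, let $\mathsf u$ be the uniform law on the slot. Writing $\delta_x=\mathsf u+(\delta_x-\mathsf u)$ expresses its law as
$$
\sum_{r\ge0}\ \sum_{|I|=r}\operatorname{Sym}\Bigl(\bigotimes_{i\in I}(\delta_{x_i}-\mathsf u)\otimes\mathsf u^{\otimes(M-r)}\Bigr),\tag{C.4}
$$
where $I\subset\{1,\dots,n\}$ and $\operatorname{Sym}$ averages over permutations.

The term of degree $r$ is a linear image of the counting measure on ordered $r$-tuples of distinct points. Applied to a density, this linear map centres each coordinate, symmetrises, averages over the $\binom Mr$ sets of positions, and divides by $r!$. Different sets of positions give orthogonal functions. The norm of the map from $L^2(\mathsf u^{\otimes r})$ to $L^2(\mathsf u^{\otimes M})$ is thus at most
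$$
\frac1{r!}\binom Mr^{-1/2}\le\bigl(e/\sqrt M\bigr)^r.\tag{C.5}
$$

Let $\alpha$ assign a degree to each coordinate of each record, with total degree $|\alpha|$. Let $\nu_\theta(\alpha)$ be the expectation of the tensor product of the corresponding terms of (C.2) and (C.4).

To bound it, use the deterministic bounds (C.3) for the binomial coefficients, and the bound $R^r$ for the joint factorial density of the $r$ selected times. Then tensorise the operators in (C.5), and bound the $L^1$ norm by the $L^2$ norm. This gives
$$
\|\nu_\theta(\alpha)\|\le\zeta^{|\alpha|},\qquad\zeta=2eR/\sqrt M\le N^{-1/9}.\tag{C.6}
$$

The law of all the records is $\mathsf P_\theta=\sum_\alpha\nu_\theta(\alpha)$. An epoch on which $\alpha$ vanishes contributes a fixed probability measure $\pi$.

For an interval $I$ of epochs, let $\Gamma_\theta(I)$ be the sum of $\nu_\theta(\alpha)$ over those $\alpha$ that are supported in $I$ and non-zero in each epoch of $I$. We regard it as a signed measure on the records in $I$. Intervals separated by an epoch use disjoint sets of marks. Hence
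$$
\mathsf P_\theta=\sum_{E}\Bigl(\bigotimes_{I\text{ maximal interval of }E}\Gamma_\theta(I)\Bigr)\otimes\bigotimes_{i\notin E}\pi,
$$
where $E$ ranges over sets of epochs.

Replace $\theta$ by $\theta'$ in each product, one interval at a time from right to left. Collect the terms in which the replacement occurs at a given interval $I$. The epochs adjacent to $I$ contribute $\pi$. The terms further left sum to a marginal of $\mathsf P_\theta$, and those further right sum to a marginal of $\mathsf P_{\theta'}$. These are probability measures, so
$$
\|\mathsf P_\theta-\mathsf P_{\theta'}\|\le\sum_I\|\Gamma_\theta(I)-\Gamma_{\theta'}(I)\|.\tag{C.7}
$$

### C.4 Counting the possible laws

**Lemma C.2.** If the constant $c$ in Theorem 6.2 is small enough, the possible values of $\theta$ can be partitioned into at most $\exp(N^{1/9})$ classes, with $\|\mathsf P_\theta-\mathsf P_{\theta'}\|\le4/T$ within each class.

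*Proof.* Put $j=\lceil54\log T/\log N\rceil$. Over the indices $\alpha$ that define $\Gamma_\theta(I)$,
$$
\sum_\alpha\zeta^{|\alpha|/2}\le\bigl((1-\sqrt\zeta)^{-4s}-1\bigr)^{|I|}\le1.
$$
Let $\Gamma_\theta^{\le j}(I)$ be the part with $|\alpha|\le j$. By (C.6), it has norm at most $1$, and the remainder has norm at most $\zeta^{j/2}\le T^{-3}$. It vanishes if $|I|>j$. By stationarity, we need only consider the intervals of length at most $j$ that start at epoch $0$ or $1$, and there are at most $2j$ of these. Each has at most $(4sj+1)^j$ relevant indices $\alpha$.

Fix one such $\alpha$. For every hidden component and slot, condition on the number of retained marks and on the ordered sequence of their types and locations. This determines all $Z_k$ and $n_k^\pm$, and it determines which marks cause jumps. The times of the marks remain uniform order statistics, independent across components and slots.

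Thus $\nu_\theta(\alpha)$ is a linear combination of fixed linear images of the joint laws of at most $j$ order statistics. Their slots are prescribed by $\alpha$. Such a joint law is specified by which statistics share a component, and by the rank and sample size of each. There are at most $(jJ^2)^j$ possibilities, and none depends on $\theta$.

The family $(\Gamma_\theta^{\le j}(I))_I$ therefore lies in a fixed vector space of dimension
$$
n_*\le2j(4sj+1)^j(jJ^2)^j\le(\log N)^{14j}\le N^{1/10},
$$
where the last inequality holds for small $c$. Equip this space with the maximum of the total variation norms. Its unit ball can be partitioned into at most $(3T^3)^{n_*}\le\exp(N^{1/9})$ sets of diameter at most $2T^{-3}$.

Use these sets to define the classes. The sum in (C.7) has at most $T^2$ terms, and within a class each is at most $4T^{-3}$. ∎

*Proof of Theorem 6.2.* We have already shown that $\mathbb P(\mathcal O_T)\to1$. By Lemma C.1, it suffices to consider randomised estimators based on the records.

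Fix a possible output whose graph is isomorphic to $G$. A hidden component with $n\ge s$ vertices has at most $N4^n$ isomorphisms onto components of the output, as one sees by following a spanning tree. Under any one of them, its $2n$ edge rates are all within $1$ of the output rates with prior probability at most $(2/\beta)^{2n}\le16^{-n}$. The component is therefore matched with probability at most $N4^{-s}\le1/2$.

The hidden components have independent rates, so a fixed output is accurate with prior probability at most $2^{-H}$.

In each class of Lemma C.2, replace $\mathsf P_\theta$ by the law at one representative. This changes the probability of reconstruction by at most $4/T$. Within a class, the law of the output no longer depends on $\theta$, so that class contributes at most $2^{-H}$. The probability of reconstruction to accuracy $1$ is consequently at most
$$
o(1)+\frac4T+\exp(N^{1/9})\,2^{-\lfloor N^{1/8}\rfloor}\longrightarrow0.
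$$
Averaging over the non-hidden rates completes the proof. ∎

## References

1. B. Abrahao, F. Chierichetti, R. Kleinberg and A. Panconesi. Trace complexity of network inference. *KDD*, 2013.
2. A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.
3. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
4. F. Di Lauro, J.-C. Croix, M. Dashti, L. Berthouze and I. Z. Kiss. Network inference from population-level observation of epidemics. *Sci. Rep.* 10:18779, 2020.
5. J. N. Darroch and E. Seneta. On quasi-stationary distributions in absorbing continuous-time finite Markov chains. *J. Appl. Probab.* 4, 1967. See also the survey [16].
6. D. R. Fredkin and J. A. Rice. On aggregated Markov processes. *J. Appl. Probab.* 23, 1986.
7. B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14, 1966.
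8. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
9. D. Hsu, S. M. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* 78, 2012.
10. Q. Huang, R. Ge, S. Kakade and M. Dahleh. Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Process.* 64, 2016.
11. I. Iacopini, G. Petri, A. Barrat and V. Latora. Simplicial models of social contagion. *Nat. Commun.* 10:2485, 2019.
12. P. Kienker. Equivalence of aggregated Markov models of ion-channel gating. *Proc. R. Soc. Lond. B* 236, 1989.
13. M. Lalovic, N. Georgiou and I. Z. Kiss. Likelihood-based inference for birth-death processes with composite birth mechanisms. arXiv:2604.20422, 2026.
14. M. Lalovic and I. Z. Kiss. Non-identifiability of a contact graph from ordered infection times. arXiv:2612.22458, 2026.
15. T. M. Liggett. *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes.* Springer, 1999.
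16. S. Méléard and D. Villemonais. Quasi-stationary distributions and population processes. *Probab. Surv.* 9, 2012.
17. E. Mossel and A. Sridhar. Finding super-spreaders in network cascades. *COLT*, 2024.
18. R. Muslim. Exact moment equivalence and structural nonidentifiability in nonlinear epidemics. arXiv:2608.04943, 2026.
19. P. Netrapalli and S. Sanghavi. Finding the graph of epidemic cascades. arXiv:1202.1779, 2012.
20. O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.
21. V. Sharan, S. Kakade, P. Liang and G. Valiant. Learning overcomplete HMMs. *NeurIPS*, 2017.
22. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.
23. G. St-Onge, L. Hébert-Dufresne and A. Allard. Nonlinear bias toward complex contagion in uncertain transmission settings. *PNAS* 121, 2024.
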